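\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\cK}{{\cal K}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\cT}{{\cal T}}

\title{Emergence of a self-similar process in asset trading games
with an arbitrary variation exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asset trading games in continuous time, Investor can force Market to
behave like a time-changed Brownian motion. We show that a probability law
also emerges for every other variation exponent $1/H\in(1,\infty)$. Each path
with this exponent concedes an explicit growth rate to high-frequency limit
orders. Investor can force that either he earns strictly more, or the path
has, along a set of scales of upper density one, the pattern frequencies of
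one particular self-similar process with stationary increments. This process
concedes nothing more, and up to scale no other ergodic process of its kind
with integrable crossing numbers does so. It is Brownian motion for $H=1/2$.
For every other $H$ it is not fractional Brownian motion.
\end{abstract}

\section{Introduction}

A central claim of the game-theoretic probability of Shafer and Vovk \cite{sv}
is that the stochastic behavior of prices need not be assumed, because it
follows from the rules of trading. Takeuchi, Kumon and Takemura \cite{tkt1}
formulated asset trading games in continuous time and showed that Investor
essentially forces the variation exponent two. Vovk \cite{vovk} then showed
that the whole Wiener measure emerges, up to a change of time.

In \cite{tkt2} Takeuchi, Kumon and Takemura considered a Market who keeps a
variation exponent $p=1/H\neq2$. In the coin-tossing game embedded by a grid of
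mesh $\eta$, their first-order Markovian strategy has the growth rate
$D(2^{1-p}\|1/2)$ per round, where $D$ is the Kullback divergence. They
assumed a scaling law for the number of rounds and the homogeneity of pattern
frequencies with respect to shifts, both suggested by fractional Brownian
motion. They asked whether homogeneity can be forced, and they identified the
obstacle. Such a Market already lets Investor become infinitely rich, so that
forcing in the usual sense says nothing about him.

In this paper we replace infinite wealth by growth in excess of the
unavoidable rate, and we find that a whole probability law is then forced. We
allow all strategies whose limit orders are placed at least $\eta$ away from
the current log price. We measure log capital in units of $n(\eta)$, the
number of rounds averaged over the position of the grid. Throughout the paper
\begin{equation}\label{eq:const}
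p=\frac1H\in(1,\infty),\qquad \theta=\frac{p(p-1)}2,\qquad
\Gamma=\frac{\theta\log\theta-\theta+1}{p}.
\end{equation}
We construct a continuous $H$-self-similar process $Z$ with stationary
increments and prove the following (Theorems \ref{th:Z}, \ref{th:main} and
\ref{th:unique}).
\begin{itemize}
\item Every continuous path with variation exponent $p$ concedes at least the
rate $\Gamma$, and $Z$ concedes no more.
\item A path which concedes no more has the same frequencies of all patterns
as $Z$, along a set of scales of upper logarithmic density one. If $n$ is
regularly varying, this holds along all our scales. Both assumptions of
\cite{tkt2} become conclusions.
\item For $H\ne1/2$ the process $Z$ is not fractional Brownian motion, which
concedes strictly more than $\Gamma$.
\end{itemize}
For comparison, $\Gamma$ is about $0.432$ at $H=1/3$ and $0.171$ at $H=2/3$,
where the rates of \cite{tkt2} are about $0.131$ and $0.088$.

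Our arguments use ideas from several fields. The zigzag skeleton of a path is
the Kagi chart studied by Pastukhov \cite{pastukhov}. Neveu and Pitman
\cite{np} found its law for Brownian motion, Picard \cite{picard} related it
to the variation exponent, and {\L}ochowski \cite{loch} related it to level
crossings. We obtain $Z$ by iterating Williams' decomposition of Brownian
excursions \cite{williams} with every Poisson intensity multiplied by
$\theta$. In the Brownian case the resulting evolution of skeletons is close
to the one in Duquesne and Shi \cite{ds}. Decrouez and Jones \cite{dj}
construct processes of any Hurst index from a branching process of dyadic
crossings. Their processes are tied to one grid and are only discretely
self-similar, but we borrow their way of defining time by a martingale limit.
Limit theorems for the crossing numbers of fractional Brownian motion are due
to Das, {\L}ochowski, Matsuda and Perkowski \cite{dlmp}. The idea that a
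maximum entropy law is the equilibrium of a betting game goes back to
Tops{\o}e \cite{topsoe}.

The paper proceeds as follows. Section \ref{sec:pre} fixes the game and
relates strategies to densities of skeletons. In Section \ref{sec:prior} we
construct a prior for nested patterns and derive $Z$ from it. In Section
\ref{sec:app} we prove the forcing theorem and the uniqueness of $Z$. Section
\ref{sec:disc} discusses the scope of the results. The two lemmas of Section
\ref{sec:pre} are proved in the Appendix.

\section{Preliminaries on asset trading games and limit order strategies}
\label{sec:pre}

\subsection{Strategies of a given resolution}

Market chooses a continuous price $S(t)=e^{X(t)}$ with $X(0)=0$. A
\emph{simple strategy} of Investor consists of stopping times
$t_1\le t_2\le\cdots$, finitely many in each bounded interval, and holdings
$M_i$ determined by the path up to $t_i$. All of these are Borel functions of
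the path. The capital process is
\[
\cK(t)=1+\sum_i M_i\big(S(t\wedge t_{i+1})-S(t\wedge t_i)\big).
\]
We require simple strategies to be \emph{prudent}, that is, $\cK(t)\ge0$ for
all $t$ and all paths. We evaluate the capital at a time $T$, which may depend
on the path, and we then regard $X$ as a path on $[0,T]$.

We call $t$ an \emph{$\eta$-execution time} if for some $s<t$
\[
|X(t)-X(s)|\ge\eta\qquad\text{and}\qquad X(u)\ne X(t)\quad(s\le u<t).
\]
This says that a limit order, placed at least $\eta$ away from the log price,
is executed at $t$. A \emph{strategy of resolution $\eta$} is a countable
mixture of simple strategies which trade only at $\eta$-execution times. The
amounts traded may depend on the whole past. This class contains the block and
Markovian strategies of \cite{tkt2} on all grids of mesh at least $\eta$, and
their countable mixtures.

\subsection{Skeletons and embedded coin-tossing games}

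Let $X$ be a continuous path on a compact interval with
$\max X-\min X\ge\eta$. Then there are times $\sigma_0<\dots<\sigma_J$, with
uniquely determined levels $z_i=X(\sigma_i)$, such that:
\begin{itemize}
\item the increments $z_i-z_{i-1}$ alternate in sign, and
$L_i=|z_i-z_{i-1}|\ge\eta$;
\item on the $i$-th \emph{leg} $[\sigma_{i-1},\sigma_i]$ the path stays between
$z_{i-1}$ and $z_i$, and it never retreats by as much as $\eta$;
\item before $\sigma_0$ it stays at distance less than $\eta$ from $z_0$, on
the side of $z_1$, and similarly after $\sigma_J$.
\end{itemize}
The zigzag through $z_0,\dots,z_J$ is the \emph{$\eta$-skeleton}. We write
$J=J(\eta)$, and $J=0$ if the range is less than $\eta$. A leg is
\emph{confirmed} when it has first covered the distance $\eta$. This is a
stopping time. The confirmation of a leg, and the later times at which it
first reaches a new level, are $\eta$-execution times.

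Taking the supremum over finite increasing sequences of times, put
\[
V(h)=\sup\sum_i\big(|X(s_i)-X(s_{i-1})|-h\big)_+,\quad
n(h)=\frac{V(h)}h,\quad I(\eta)=\int_\eta^\infty\frac{V(h)}{h^2}\,dh .
\]
We write $V(h;X)$ and so on when the path has to be shown. We use the
following standard facts on the truncated variation $V$
(\cite{picard}, \cite{loch}). It is convex and nonincreasing in $h$. It is
superadditive under concatenation of paths, with a defect of at most $h$. For
$h\ge\eta$ it is the same for $X$ and its $\eta$-skeleton. Moreover
\begin{equation}\label{eq:V}
V(h)\ge\sum_{i=1}^{J(\eta)}(L_i-h)\quad(h>0),\qquad
\text{with equality at }h=\eta .
\end{equation}
By \cite[Theorem 3.1]{picard} the variation exponent of a nonconstant path
equals $\limsup_{\eta\downarrow0}\log n(\eta)/\log(1/\eta)$. We call a path
\emph{regular} if $n(\lambda\eta)/n(\eta)\to\lambda^{-p}$ as
$\eta\downarrow0$ for all $\lambda>0$.

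The quantity which governs our strategies is
\[
\Lambda(\eta)=\theta^{J(\eta)/2}\,e^{-(\theta-1)I(\eta)} .
\]
For a regular path, (\ref{eq:V}) with $h/\eta$ close to $1$ gives
$J\sim(p-1)n$, and Karamata's theorem gives $I\sim n/p$. Hence
\begin{equation}\label{eq:regular}
\frac{\log\Lambda(\eta)}{n(\eta)}\to\frac{p-1}2\log\theta-\frac{\theta-1}p=\Gamma
\qquad\text{for every regular path.}
\end{equation}

A \emph{crossing} is a passage from an integer to a neighboring integer with
no integer visited in between. We record $1$ for an upward crossing and $0$ for
a downward one. The crossings of $X/\eta$ are the rounds of the embedded
coin-tossing game of mesh $\eta$. Let $\nu(X)$ be the number of crossings and
$q^w(X)$ the number of occurrences of a word $w$. Write
$q^w=q^{w,0}+q^{w,1}$ according as the occurrence starts at an even or an odd
integer. For $|w|=2$ these are the two shifted block counts $m^{w}$ and
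$\tilde m^{w}$ of \cite{tkt2}. Also put $\bar q^w(X)=\int_0^1q^w(X+u)\,du$.
The crossings are the unit cells contained in the legs of the $1$-skeleton,
and so
\begin{equation}\label{eq:average}
\int_0^1\nu(X+u)\,du=V(1;X)=:V_1(X),\qquad V_1(X/\eta)=n(\eta;X).
\end{equation}

We call a Borel function $A$ of the $1$-skeleton a \emph{statistic} if there
is a constant $C$ such that, for all paths and concatenations $X'X''$,
\[
|A(X)|\le C\sum_iL_i,\quad |A(X'X'')-A(X')-A(X'')|\le C,\quad A(X+2)=A(X).
\]
The functions $V_1,\nu,q^w,q^{w,0},q^{w,1},\bar q^w$ and their linear
combinations are statistics.

\subsection{Densities and strategies}

In a coin-tossing game, prudent strategies correspond to probability
distributions \cite[Appendix]{tkt2}. We need a version of this fact for
skeletons. Let $\cZ_\eta(b,a)$ be the set of zigzags
$z=(b,z_1,\dots,z_{2N},a)$, $N\ge0$, which stay in $[b,a]$ and have all legs of
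length at least $\eta$. By $\int dz$ we mean the sum over $N$ of Lebesgue
integrals in $z_1,\dots,z_{2N}$.

Suppose that $|X|<a$ and that the $\eta$-skeleton of $X$ has at least two
upward legs. Keep its levels from the end of the first upward leg to the start
of the last upward leg, and put $-a$ before them and $a$ after them. This gives
a zigzag $z(X)\in\cZ_\eta(-a,a)$.

\begin{lemma}\label{lem:hedge}
Let $\eta\le1\le a$, and let $f\ge0$ be a Borel function on $\cZ_\eta(-a,a)$
with $\int f\,dz\le1$. There is a strategy of resolution $\eta$ such that for
every path $X$ as above, with $z=z(X)$,
\[
\cK(T)\ge\tfrac12f(z)\,\eta^{2N}\exp\big\{(\eta^{-1}-1)(V(\eta;z)-5a)\big\}.
\]
This capital is held by components which have closed their positions and
stopped trading by time $T$.
\end{lemma}

\begin{lemma}\label{lem:neutral}
Let $\eta\le1<a$. Fix continuous functions
$Y_1,Y_2,\dots:[0,\infty)\to[0,\infty)$ which start at $0$, tend to infinity
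and never fall by as much as $\eta$. For $z\in\cZ_\eta(0,a)$ let $X_z$ be the
concatenation of $Y_1,-Y_2,\dots,Y_{2N+1}$, the $i$-th of which is stopped when
it first covers the distance $L_i$. Then the final capital of every strategy of
resolution $\eta$ satisfies
\[
\int\cK(X_z)\,\eta^{-2N}\exp\{-(1+\eta)n(\eta;z)-\eta N\}\,dz\le1 .
\]
\end{lemma}

\section{A prior for nested patterns and the self-similar process}
\label{sec:prior}

\subsection{Swings}

We define a random path, called a \emph{swing} of height $a$, from a level $x$
to $x\pm a$. Take a Poisson process of points $(y,h)$ with intensity
\begin{equation}\label{eq:poisson}
\theta h^{-2}\,dy\,dh\qquad\text{on }\{0<h<y<a\}.
\end{equation}
For each point the swing is interrupted when it has covered the distance $y$.
It goes back by $h$ and then forward by $h$. These two moves are its
\emph{children}. They are independent swings of height $h$, with children of
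their own, and so on.

We first study this tree and then introduce time. The expected sum of the
$s$-th powers of the heights of the children is
\begin{equation}\label{eq:malthus}
2\theta\int_0^a(a-h)h^{s-2}\,dh=\frac{p(p-1)}{s(s-1)}\,a^s\qquad(s>1).
\end{equation}
Taking $s>p$, we see that only finitely many swings of the tree have height at
least $\eta$. For $\eta\le a$, inserting only these gives a zigzag $z^\eta$.

\begin{lemma}\label{lem:legs}
The zigzag $z^\eta$ has one leg for each swing of height at least $\eta$, and
all its legs have length at least $\eta$. Given these swings, their pairs of
children of height less than $\eta$ form independent Poisson processes on the
legs of $z^\eta$. The intensity is $\theta h^{-2}dy\,dh$ on
$\{h<\min(y,\eta)\}$, where $y$ is the distance from the start of the leg.
\end{lemma}

\begin{proof}
Call a swing large if its height is at least $\eta$. The zigzag changes
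direction exactly where a large swing other than the root starts. A large child
is inserted at a distance greater than $\eta$ from the start of its parent.
Hence the first $\eta$ units of a large swing are uninterrupted in $z^\eta$, and
they are the first $\eta$ units of a leg. It follows that $\min(y,\eta)$ is the
same whether $y$ is measured along the swing or along the leg. The claim now
follows from (\ref{eq:poisson}).
\end{proof}

Let $a_j$ range over the heights of all swings of the tree. For the moment
define $J(h)=\#\{j:a_j\ge h\}$, $V(h)=\sum_j(a_j-h)_+$ and $n(h)=V(h)/h$.

\begin{lemma}\label{lem:time}
Almost surely $h^pn(h)$ converges as $h\downarrow0$ to a limit $\zeta>0$. We
have $E\zeta=a^p/(2p-1)$ and $E\zeta^2=Ca^{2p}$ with $C<\infty$. Moreover
$\zeta$ is the sum of the corresponding limits for the children, and
\begin{equation}\label{eq:mean-n}
En(h)=\frac{(a/h)^p-(a/h)^{1-p}}{2p-1}\qquad(h\le a).
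\end{equation}
\end{lemma}

\begin{proof}
Use $s=\log(1/h)$ as the parameter. Then $dn/ds=n+J$, and $J$ jumps by $2$ at
rate $\theta n$. Since $p^2=p+2\theta$, the process $D=e^{-ps}(pn+J)$ is a
nonnegative local martingale starting from $a^p$. Thus $En\le a^pe^{ps}/p$, and
its expected quadratic variation $4\theta\int e^{-2ps}En\,ds$ is finite. So $D$
converges almost surely and in $L^2$. Solving
$dn/ds=(1-p)n+e^{ps}D$ gives (\ref{eq:mean-n}) and
$\zeta=D_\infty/(2p-1)$. By scaling, the law of $\zeta/a^p$ does not depend
on $a$.

By Fatou's lemma $\zeta$ is at least the sum of the limits for the children. By
(\ref{eq:malthus}) with $s=p$ the expectations agree, so equality holds. There
are infinitely many children, and their limits are independently positive with
the same positive probability. Hence $\zeta>0$.
\end{proof}

We give each swing the \emph{duration} $\zeta$. It reaches the distance $y$ at
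the total duration of its children inserted before $y$. Their positions are
dense, so this time is strictly increasing in $y$. Its inverse is a continuous
monotone path which pauses during each pair of children. Fill in, recursively,
the pauses of the pairs of height at least $\eta$. Further filling moves the
path by at most $\eta$. So these paths converge uniformly, as
$\eta\downarrow0$, to a continuous path $X$ on $[0,\zeta]$.

By Lemma \ref{lem:legs} the $\eta$-skeleton of $X$ is $z^\eta$, and $J$, $V$,
$n$ have their earlier meaning. In particular $X$ is regular. Note that
$\lambda X(\cdot/\lambda^p)$ is a swing of height $\lambda a$.

\begin{lemma}\label{lem:density}
For an upward swing from $x$ to $x+a$, the density of $z^\eta$ on
$\cZ_\eta(x,x+a)$ is
\begin{equation}\label{eq:density}
f_\eta(z)=\frac{a}{\eta\sqrt\theta}\;\eta^{-2N}e^{-n(\eta;z)}\Lambda(\eta;z).
\end{equation}
\end{lemma}

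\begin{proof}
Let $h$ decrease from $a$ to $\eta$. By Lemma \ref{lem:legs}, pairs of height
$h$ are inserted at rate $\theta h^{-2}$ at each point of the current zigzag
which is further than $h$ from the start of its leg. The total rate is
$\theta V(h)h^{-2}$. Hence the positions and heights $h_1>\dots>h_N$ of the
insertions have the density $e^{-\theta I(\eta)}\prod_i\theta h_i^{-2}$.

Almost every zigzag in $\cZ_\eta(x,x+a)$ arises from exactly one sequence of
insertions. Indeed, the last insertion creates the shortest leg. Conversely, in
a generic zigzag with $N\ge1$ the shortest leg is neither the first nor the
last. Deleting its two endpoints leaves a zigzag whose legs are all longer than
it, and an admissible insertion restores it. The two new levels depend on the
position and the height with Jacobian $\pm1$. So the above expression is also
the density of $z^\eta$.

Finally, integrating $V(h)=\sum_j(a_j-h)_+$ gives
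\[
I(\eta)=n(\eta)-\log(a/\eta)-2\sum_i\log(h_i/\eta).
\]
Thus $\prod_ih_i^{-2}=a\eta^{-2N-1}e^{I-n}$. With $J=2N+1$ this is
(\ref{eq:density}).
\end{proof}

\subsection{Frequencies of patterns}

Put $\cT u(a)=2\theta\int_0^a(a-h)h^{-2}u(h)\,dh$.

\begin{lemma}\label{lem:renewal}
Let $\gamma>0$. Suppose that $|u(a)|\le Ca^{2p}$ for all $a>0$, and that
$e=u-\cT u$ satisfies $|e(a)|\le Ca^{p-\gamma}$ for $a\ge1$. Then $u(a)/a^p$
converges as $a\to\infty$, uniformly over such $u$.
\end{lemma}

\begin{proof}
The function $v=\cT u$ solves $v''=2\theta(v+e)/a^2$, and both $v$ and $e$ are
$O(a^{2p})$ at $0$. The homogeneous equation has the solutions $a^p$ and
$a^{1-p}$. Variation of constants gives
\[
v(a)=\frac{2\theta}{2p-1}\int_0^a\big(a^ph^{-p-1}-a^{1-p}h^{p-2}\big)e(h)\,dh .
\]
Hence $u(a)/a^p\to\frac{2\theta}{2p-1}\int_0^\infty h^{-p-1}e(h)\,dh$,
uniformly as stated.
\end{proof}

The second part of the next proposition is what lets Investor bet against an
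atypical frequency without giving up the rate $\Gamma$.

\begin{proposition}\label{prop:stat}
Let $A$ be a statistic and $X$ a swing of height $a$.
\begin{itemize}
\item[\rm(a)] $EA(X)/E\zeta$ converges to a constant $c(A)$ as $a\to\infty$,
uniformly in the starting level and the direction.
\item[\rm(b)] If $c(A)<0$, there are $t>0$ and $R$ such that $Ee^{tA(X)}\le1$
for all swings of height $a\ge R$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Cut $X$ into its children $X_1,\dots,X_r$ of height at least $1$ and the
stretches between them. The $1$-skeleton of a stretch which advances by $d$ has
at most one leg, of length at most $d+1$. Therefore
\begin{equation}\label{eq:cut}
A(X)=\sum_{j=1}^rA(X_j)+O(1+a+r),\qquad Er\le2\theta a .
\end{equation}
Let $u_\pm(x,a)$ be the mean of $A$ for the swing from $x$ to $x\pm a$. Let
$\bar u(a)$ be its average over the sign and over $x\in[0,2]$. These functions
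vanish for $a<1$. They are $O(a^p)$, since $E(pn(1)+J(1))=a^p$ for $a\ge1$. By
periodicity
\[
\int_h^a\big[u_\mp(x\pm y,h)+u_\pm(x\pm(y-h),h)\big]dy=2(a-h)\bar u(h)+O(h^p).
\]
So (\ref{eq:cut}) gives $u_\pm(x,a)=\cT\bar u(a)+O(a+a^{p-1})$ for $a\ge1$,
uniformly in $x$. Now apply Lemma \ref{lem:renewal} to $\bar u$.

(b) Divide each leg of $z^R$ into intervals of length between $R$ and $2R$.
This cuts $X$ into pieces, which are independent given $z^R$ by Lemma
\ref{lem:legs}. We have $A(X)\le\sum_i\xi_i$, where $\xi_i-C$ is the value of
$A$ on the $i$-th piece. Formula (\ref{eq:cut}) holds for a piece with $2R$ in
place of $a$. By (a), for the piece between the distances $y_1$ and $y_2$ of its
leg,
\[
E(\xi_i\mid z^R)=\frac{2\theta c(A)}{2p-1}\int_{y_1}^{y_2}\!
\int_0^{\min(y,R)}h^{p-2}\,dh\,dy+o(R^p),
\]
uniformly as $R\to\infty$. The double integral is at least a constant times
$R^p$. Fix $R$ so large that all these means are at most $-1$.

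For a swing of height at most $R$ we have $n(h)\le RJ(h)$ for $h\ge1$. So
$J(1)$ is dominated by the size at time $\log R$ of a Yule process, in which
each individual gives birth to two more at rate $\theta R$. Also
$|A|\le CRJ(1)$. Hence $|A|$ has an exponential moment, uniformly over such
swings. A piece carries a Poisson number of pairs of children of height at
least $1$, with mean at most $2\theta R$. By (\ref{eq:cut}) the $|\xi_i|$ also
have a uniform exponential moment. Therefore
$E(e^{t\xi_i}\mid z^R)\le1-t+C't^2\le1$ for small $t$, and (b) follows.
\end{proof}

The functional $c$ is linear. It is unchanged when $A$ is composed with a
translation or a reflection, or is averaged over translations. By
(\ref{eq:average}) and (\ref{eq:mean-n}), $c(\nu)=c(V_1)=1$. Define
\[
\pi(w)=c(q^w).
\]
Both $q^{w0}+q^{w1}$ and $q^{0w}+q^{1w}$ differ from $q^w$ by at most one. So
$\pi$ is a stationary probability distribution on $\{0,1\}^\infty$, and
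\begin{equation}\label{eq:homog}
c(q^{w,0})=c(q^{w,1})=\pi(w)/2,\qquad c(\bar q^w)=\pi(w).
\end{equation}
As in \cite[Lemma 4.1]{tkt2}, $q^{11,0}+q^{00,0}$ counts the crossings of the
grid of mesh $2$. Its average over translations is $n(2)$. Hence
(\ref{eq:mean-n}) gives
\begin{equation}\label{eq:pairs}
\pi(11)=\pi(00)=2^{-p},\qquad\pi(10)=\pi(01)=\tfrac12-2^{-p}>0 .
\end{equation}

For a statistic $A$ and $\epsilon>0$ put
\begin{equation}\label{eq:test}
A^{\pm}_\epsilon=\pm\big(A-c(A)V_1\big)-\epsilon V_1,
\qquad\text{so that }c(A^\pm_\epsilon)=-\epsilon .
\end{equation}
Let $X$ be a swing. By Proposition \ref{prop:stat}(b) and the Borel--Cantelli
lemma, almost surely $A_\epsilon^\pm(kX)\le O(\log k)$. Hence
$k^{-p}A(kX)\to c(A)\zeta$ as the integer $k$ tends to infinity. The same holds
for every swing in the tree of $X$.

The swings of the $g$-th generation have total duration $\zeta$. Their maximal
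duration tends to zero, by (\ref{eq:malthus}) with $s=2p$. Since $n$ and $q^w$
are superadditive, the lower limits of the quantities below are at least the
stated values. Comparing $[0,s]$, $[s,t]$ and $[t,\zeta]$ with $[0,\zeta]$, we
conclude that almost surely, for all $0\le s<t\le\zeta$,
\begin{equation}\label{eq:local}
\eta^pn(\eta;X|_{[s,t]})\to t-s,\qquad
k^{-p}q^w(kX|_{[s,t]})\to\pi(w)(t-s).
\end{equation}

\subsection{The process with stationary increments}

For $x_1x_2\ldots\in\{0,1\}^\infty$ let $W$ be the walk with steps $2x_i-1$,
linearly interpolated, and put $W_m(t)=W(m^pt)/m$. Write
$\Theta_sX=X(s+\cdot)-X(s)$. Below $U$ is uniform on $[0,1]$ and independent of
everything else. We first show that pattern frequencies determine a
self-similar process.

\begin{lemma}\label{lem:donsker}
Let $B$ be a continuous $H$-self-similar process with stationary increments.
Suppose that $\nu((B+U)|_{[0,t]})/t\to1$ in $L^1$ as $t\to\infty$. Then
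$\pi_B(w)=\lim_tEq^w((B+U)|_{[0,t]})/t$ defines a probability distribution, under
which $W_m$ converges in law to $B$.
\end{lemma}

\begin{proof}
Let $s_1<s_2<\cdots$ be the starting times of the crossings of $B+U$. Mark
$s_i$ with the walk $W^i$ which starts from the $i$-th crossing. This marked
point process is stationary with intensity one, and $\pi_B$ is the distribution
of its marks. So for a bounded uniformly continuous $F$ on $C[0,\infty)$
\[
E_{\pi_B}F(W_m)=E\Big[m^{-p}\sum_{s_i\le m^p}F(W^i_m)\Big].
\]
The process $B_m=B(m^p\,\cdot)/m$ has the law of $B$. For each $C$ we have
$m^{-p}\max_{i\le Cm^p}|s_i-i|\to0$ in probability. Hence $W_m^i$ is close to
$\Theta_{i/m^p}B_m$, uniformly in the indices of the sum. The expression in
brackets therefore differs from $\int_0^1F(\Theta_sB_m)\,ds$ by a term which
tends to zero in probability. It is uniformly integrable by assumption, and so
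its mean tends to $EF(B)$.
\end{proof}

\begin{theorem}\label{th:Z}
For each $H\in(0,1)$ there is a continuous $H$-self-similar process $Z$ with
stationary increments which has the following properties.
\begin{itemize}
\item[\rm(a)] Almost surely, for all $t>0$, all words $w$ and almost all $u$,
\[
\eta^pn(\eta;Z|_{[0,t]})\to t,\qquad k^{-p}q^w(k(Z+u)|_{[0,t]})\to\pi(w)t .
\]
\item[\rm(b)] Under $\pi$, the rescaled walk $W_m$ converges in law to $Z$.
\item[\rm(c)] Almost surely, the modulus of continuity of $Z$ on $[0,1]$ lies
between two positive multiples of $\delta^H(\log(1/\delta))^{1-H}$ for small
$\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
We define $Z$ as a high swing seen from a typical time. Fix $t$ and a Borel
function $F$ on $C[0,t]$ with $|F|\le1$. For an upward or downward swing $X$ of
height $a$ put
\[
u_\pm(a)=E\int_0^{(\zeta-t)_+}F(\Theta_sX)\,ds,\qquad\bar u=(u_++u_-)/2 .
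\]
Then $|u_\pm|\le E\zeta^2/t=O(a^{2p})$. Let $\zeta_j$ be the durations of the
children. The times $s$ for which $[s,s+t]$ is not inside one child have measure
at most $\sum_j\min(\zeta_j,t)$. The mean of this sum is at most
$2\theta a\int_0^\infty h^{-2}\min(h^p,t)\,dh=O(a)$. Hence
$u_\pm=\cT\bar u+O(a)$.

By Lemma \ref{lem:renewal}, $u_\pm(a)/E\zeta$ converges uniformly in $F$. This
is convergence of measures in total variation. The limits are probability
measures, consistent in $t$. They define a continuous process $Z$ with
\begin{equation}\label{eq:Z}
EF(Z)=\lim_{a\to\infty}\frac1{E\zeta}\,E\int_0^{(\zeta-t)_+}F(\Theta_sX)\,ds .
\end{equation}
A shift of $s$ changes the integral by $O(1)$, so $Z$ has stationary
increments. Self-similarity follows from the scaling of swings.

(a) By (\ref{eq:Z}), a Borel property which almost surely holds for every time
window of a swing holds almost surely for $Z$. Apply this to (\ref{eq:local}),
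which is valid for every starting level, and use Fubini's theorem.

(b) By superadditivity,
$\int_0^{(\zeta-t)_+}V_1(X|_{[s,s+t]})\,ds\le tV_1(X)$. Hence
(\ref{eq:average}), (\ref{eq:mean-n}) and (\ref{eq:Z}) give
$E\nu((Z+U)|_{[0,t]})=EV_1(Z|_{[0,t]})\le t$. By (a), scaling and monotonicity
in $t$, we have $q^w((Z+U)|_{[0,t]})/t\to\pi(w)$ in probability. In particular
$\nu/t\to1$ in probability, and then in $L^1$ by the bound on the mean. Since
$q^w\le\nu$, we get $\pi_Z=\pi$. Now apply Lemma \ref{lem:donsker}.

(c) Every time window of a swing contains a smaller swing. So it suffices to
prove the claim for a swing.

For the upper bound, remove the first $\eta$ units from each leg of $z^\eta$
and join the rest into an interval of length $V(\eta)$. By Lemma
\ref{lem:legs}, pairs with heights in $[\eta/2,\eta)$ are inserted on it at
rate $\theta/\eta$. For a suitable $c_1>0$, each lasts at least $c_1\eta^p$ with
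probability at least $1/2$. Cut the interval into blocks of length $r\eta$,
where $r=(32p/\theta)\log(1/\eta)$. A block carries fewer than $\theta r/4$
pairs lasting this long with probability at most $e^{-\theta r/16}=\eta^{2p}$.
The expected number of blocks is $O(\eta^{-p})$. So almost surely no block is
exceptional for small $\eta=2^{-j}$.

The path stays in a band of width $\eta$ which moves only as the joined
interval is traversed, and by the same amount. Hence a move of size
$(2r+1)\eta$ traverses a whole block. It takes a time of at least
$c_1\theta r\eta^p/4$. This is the upper bound.

For the lower bound put $r=\log(1/h)/(4\theta)$. A swing with height in
$[h,2h]$ has no child of height at least $h/r$ with probability at least
$e^{-2\theta r}=h^{1/2}$. Its smaller children are independent of this event,
and their total duration has mean $O(h^pr^{1-p})$. So with probability at least
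$h^{1/2}/2$ the swing lasts at most $Ch^pr^{1-p}$. The number of pairs of
children of the root with heights in $[h,2h]$ is Poisson with mean of order
$1/h$. By the Borel--Cantelli lemma one of these children is this fast for every
small $h=2^{-j}$. This is the lower bound.
\end{proof}

The modulus of continuity of fractional Brownian motion has the exact order
$\delta^H(\log(1/\delta))^{1/2}$ \cite[Chapter 7]{mr}. So for $H\ne1/2$ the law
of $Z$ is singular to that of every multiple of fractional Brownian motion.

\section{Application to asset trading games in continuous time}
\label{sec:app}

A \emph{high-frequency strategy} is a sequence $\cP=(\cP_k)$, where $\cP_k$ has
resolution $1/k$. Let $\cK_k$ be the final capital of $\cP_k$. The rate which a
path \emph{concedes} to $\cP$ is
\[
\limsup_{k\to\infty}\frac{\log\cK_k}{n(1/k)} .
\]
A set $\mathbb K$ of positive integers has upper logarithmic density one if
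\[
\limsup_{K\to\infty}\frac1{\log K}\sum_{k\in\mathbb K,\,k\le K}\frac1k=1 .
\]

\begin{theorem}\label{th:main}
For each $H\in(0,1)$ there is a high-frequency strategy $\cP^*$ such that the
following statements hold.
\begin{itemize}
\item[\rm(i)] Every continuous path with variation exponent $1/H$ concedes at
least $\Gamma$ to $\cP^*$.
\item[\rm(ii)] If such a path $X$ concedes only $\Gamma$ to $\cP^*$, there is a
set $\mathbb K$ of upper logarithmic density one along which, for every word
$w$,
\begin{equation}\label{eq:forced}
\frac{q^w(kX)}{\nu(kX)}\to\pi(w),\qquad
\frac{q^{w,0}(kX)}{\nu(kX)}\to\frac{\pi(w)}2,\qquad
\frac{\nu(kX)}{n(1/k)}\to1 .
\end{equation}
If $X$ is regular, or if $H=1/2$, these limits hold along all $k$.
\item[\rm(iii)] The process $Z$, run until it leaves $(-1,1)$, almost surely
concedes at most $\Gamma$ to any given high-frequency strategy.
\end{itemize}
\end{theorem}

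By (\ref{eq:forced}) and Theorem \ref{th:Z}(b), the embedded walk of $X$, seen
from a uniformly chosen round and rescaled, converges in law to $Z$ as first
$k\to\infty$ in $\mathbb K$ and then $m\to\infty$. By (\ref{eq:pairs}), the case
$|w|=2$ of (\ref{eq:forced}) gives the two conditions assumed in \cite{tkt2}.
Namely, $2m^w\sim2\tilde m^w\sim q^w$, and doubling the mesh divides the number
of rounds by $2^{1/H}$ in the limit.

\subsection{Forcing the law of $Z$}

Let $\cal A$ be the countable family consisting of the zero statistic and the
statistics $A^\pm_{1/j}$ of (\ref{eq:test}), where $j\ge1$ and $A$ is one of
$q^{w,0},q^{w,1},\bar q^w$. For $A\in{\cal A}$ take $t_A$ and $R_A$ from
Proposition \ref{prop:stat}(b), with $t_0=R_0=1$. Let $f_{1/k}$ be the function
(\ref{eq:density}) for the swing from $-a$ to $a$. If $2ak\ge R_A$, then
\[
f(z)=f_{1/k}(z)\exp\{t_AA(kz)\}
\]
has integral at most one, and Lemma \ref{lem:hedge} turns it into a strategy.
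If $2ak<R_A$ we take the strategy which does not trade. We define $\cP_k^*$ as
the mixture of these strategies over $A\in{\cal A}$ and $a=1,2,\dots$, with
positive weights which do not depend on $k$.

\begin{proposition}\label{prop:capital}
For every path $X$ of unbounded variation and every $A\in{\cal A}$, the capital
of $\cP^*$ satisfies
\begin{equation}\label{eq:capital}
\log\cK_k\ge\log\Lambda(1/k)+t_AA(kX)-o(n(1/k)).
\end{equation}
Consequently, along any sequence of $k$ on which
$\log\cK_k\le\log\Lambda(1/k)+o(n(1/k))$, we have $A(kX)/n(1/k)\to c(A)$ for
$A=q^{w,0},q^{w,1},\bar q^w$.
\end{proposition}

\begin{proof}
Fix an integer $a>\max|X|$. The zigzag $z(X)$ differs from the
$(1/k)$-skeleton of $X$ in at most two legs at each end, each of length at most
$2a$. So passing from one to the other changes $J$ by $O(1)$, and it changes
$V(h)$ by $O(1)$ uniformly in $h\ge1/k$. It changes $n$, $I$ and $A(k\,\cdot)$
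by $O(k)$. Lemma \ref{lem:hedge} and (\ref{eq:density}) now give
(\ref{eq:capital}) with the error $O(k+V(1/k))$. Since $n(1/k)=kV(1/k)$ and
$V(1/k)\to\infty$, this error is $o(n(1/k))$.

Along a sequence as in the second claim, (\ref{eq:capital}) gives
$A_{1/j}^\pm(kX)\le o(n(1/k))$. Let $j\to\infty$.
\end{proof}

For regular paths this and (\ref{eq:regular}) already prove (i) and (ii). The
next lemma removes the assumption of regularity.

\begin{lemma}\label{lem:irregular}
Let $X$ have variation exponent $p$, and suppose that
$\limsup_k\log\Lambda(1/k)/n(1/k)\le\Gamma$. Then this ratio converges to
$\Gamma$ along a set of upper logarithmic density one.
\end{lemma}

\begin{proof}
If $p=2$, then $\Lambda=1$ and $\Gamma=0$. Otherwise put
\[
b=\frac{2(\theta-1)}{p\log\theta}>0,\qquad G=n+bI,\qquad
\phi=\frac{J+(1+b)n}{G}.
\]
Since $V$ is nonincreasing, $I\le n$, and so $n\le G\le(1+b)n$. Direct
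substitution gives
\begin{equation}\label{eq:identity}
\log\Lambda-\Gamma n=\tfrac12(\log\theta)(\phi-p)\,G .
\end{equation}
As a function of $s=\log(1/\eta)$, $n$ is a supremum of sums of terms
$(e^sL-1)_+$. So it is convex and nondecreasing, and by (\ref{eq:V}) it has the
subgradient $n+J$. Also $dI/ds=n$. Thus $G$ is convex in $s$ with the
subgradient $\phi G$. Denoting values at $\eta=1/k$ by the subscript $k$, we get
\[
G_{k+1}\ge G_k\Big(1+\phi_k\log\frac{k+1}k\Big),\qquad
G_{k-1}\ge G_k\Big(1-\phi_k\log\frac k{k-1}\Big).
\]
Put $\psi_k=\min(\phi_k,p+1)$, ignoring the finitely many $k$ with $G_k=0$.
Recall that $\limsup_K\log G_K/\log K=p$.

If $p<2$, then $\log\theta<0$, and the hypothesis gives
$\liminf\phi_k\ge p$. The first inequality gives
$\log G_K\ge\sum_{k\le K}\psi_k/k-O(1)$. If $p>2$, the hypothesis gives
$\limsup\phi_k\le p$. The second inequality gives
$\log G_K\le\sum_{k\le K}\psi_k/k+O(1)$. In both cases
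\[
\liminf_{K\to\infty}\frac1{\log K}\sum_{k\le K}\frac{|\psi_k-p|}k=0 .
\]
So $\phi_k\to p$ along a set of upper logarithmic density one. Now use
(\ref{eq:identity}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i) and (ii)]
Suppose that $X$ concedes at most $\Gamma$ to $\cP^*$. By (\ref{eq:capital})
with $A=0$, Lemma \ref{lem:irregular} applies. It gives a set $\mathbb K$ along
which $\log\Lambda/n\to\Gamma$. If $X$ is regular or $p=2$, we may take all $k$.
Using (\ref{eq:capital}) again, we see that $X$ concedes exactly $\Gamma$. This
proves (i). Along $\mathbb K$ we have $\log\cK_k\le\log\Lambda+o(n)$. Hence
Proposition \ref{prop:capital}, (\ref{eq:homog}) and $\nu=q^0+q^1$ give
(\ref{eq:forced}).
\end{proof}

\subsection{The process $Z$ concedes no more}

\begin{proof}[Proof of Theorem \ref{th:main}(iii)]
First let $X$ be an upward swing from $0$ to $a>1$, and put $\eta=1/k$. The
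duration of a leg of $z^\eta$ is the total duration of the small children
inserted on it. So by Lemma \ref{lem:legs}, $X$ has the law of the path $X_z$ of
Lemma \ref{lem:neutral} for the following choice. The zigzag $z$ has density
$f_\eta$. Independently of $z$, the $Y_i$ are independent infinite legs, with
children of intensity $\theta h^{-2}$ on $\{h<\min(y,\eta)\}$.

We condition on the $Y_i$ and apply Lemma \ref{lem:neutral} and
(\ref{eq:density}). For any strategy of resolution $\eta$ we obtain
\[
E\Big[\frac{\cK_k}{\Lambda(\eta)}\,e^{-\eta(n(\eta)+N)}\Big]
\le\frac{ak}{\sqrt\theta}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely
\[
\log\cK_k\le\log\Lambda(\eta)+\eta(n(\eta)+N)+O(\log k).
\]
A swing is regular, so $N=O(n)$. By (\ref{eq:regular}) the swing almost surely
concedes at most $\Gamma$ to any given high-frequency strategy.

Now consider $Z$. By scaling, $P(\sup_t|Z(t)|<\epsilon)$ does not depend on
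$\epsilon$, and $Z$ is almost surely not constant. So its exit time $T$ is
finite. Suppose that $Z$ concedes more than $\Gamma$ to some $\cP$ with positive
probability. By (\ref{eq:Z}) and Fubini's theorem there are $a>1$ and a
nonrandom $s>0$ with the following property. With positive probability the path
$\Theta_sX$ leaves $(-1,1)$ at a time $T<\zeta-s$, and up to that time it
concedes more than $\Gamma$ to $\cP$.

Consider the following strategy against $X$. Run a component of $\cP_k^*$. If it
has stopped trading by time $s$, invest its capital in a component of $\cP_k$,
applied to $\Theta_sX$. Close the position at $s+T$, which is a $1$-execution
time. Then invest the capital in a component of $\cP_k^*$, applied to
$\Theta_{s+T}X$. Mixing over the three components gives a strategy of
resolution $1/k$.

By (\ref{eq:local}), (\ref{eq:regular}), (\ref{eq:capital}) and the last
sentence of Lemma \ref{lem:hedge}, the first and third stages together multiply
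the capital by at least $\exp\{(\Gamma(\zeta-T)-o(1))k^p\}$. On the event above,
the second stage multiplies it by more than $\exp\{(\Gamma+\epsilon)Tk^p\}$ for
some $\epsilon>0$ and infinitely many $k$. So the swing concedes more than
$\Gamma$ with positive probability, which is a contradiction.
\end{proof}

\subsection{Uniqueness and fractional Brownian motion}

\begin{theorem}\label{th:unique}
Let $B$ be a continuous $H$-self-similar process with stationary ergodic
increments and $0<EV_1(B|_{[0,1]})<\infty$. Let $T>0$. If $B|_{[0,T]}$ concedes
at most $\Gamma$ to $\cP^*$ with positive probability, then $B$ has the law of a
constant multiple of $Z$. In particular:
\begin{itemize}
\item[\rm(a)] for $H=1/2$, $Z$ is a Brownian motion;
\item[\rm(b)] for $H\ne1/2$, fractional Brownian motion almost surely concedes
strictly more than $\Gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that the flow $(B,U)\mapsto(\Theta_tB,\,U+B(t)\bmod1)$ is
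ergodic. Otherwise a Fourier coefficient in $U$ of an invariant function gives
$\lambda\ne0$ and a function $g$ of modulus one with
$e^{i\lambda B(t)}=g(\Theta_tB)/g(B)$. By self-similarity and complex
conjugation, such a function then exists for every real $\lambda$. By a theorem
of Moore and Schmidt \cite{ms}, a real cocycle of an ergodic flow is a
coboundary if its composition with every character is one. Thus
$B(t)=g_0(\Theta_tB)-g_0(B)$ for a real function $g_0$, and the laws of $B(t)$
are tight. Self-similarity gives $B=0$, which is excluded.

By the ergodic theorem, $\nu((B+U)|_{[0,t]})/t$ converges in $L^1$ to a
constant. It is positive and finite by (\ref{eq:average}) and the almost
additivity of $V_1$. The strategy $\cP^*$ does not use the clock, so we may
rescale time to make this constant $1$. Then Lemma \ref{lem:donsker} applies.
The ergodic theorem for $q^w$, averaging over $U$ and scaling give
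\[
\eta^pn(\eta;B|_{[0,T]})\to T,\qquad k^{-p}\bar q^w(kB|_{[0,T]})\to T\pi_B(w)
\qquad\text{in }L^1 .
\]
From the first limit, $\eta^pI\to T/p$ in probability by integration, and
$\eta^pJ\to(p-1)T$ in probability by (\ref{eq:V}). Hence
$\log\Lambda/n\to\Gamma$ in probability.

Choose a sequence of $k$ along which all these limits hold almost surely. On
the event that $B$ concedes at most $\Gamma$, Proposition \ref{prop:capital}
applies along this sequence and gives $\pi_B=\pi$. By Lemma \ref{lem:donsker}
and Theorem \ref{th:Z}(b), $B$ has the law of $Z$.

Fractional Brownian motion has ergodic increments, and $EV_1<\infty$ because its
H\"older norms have all moments. So (b) follows from Theorem \ref{th:Z}(c). For
Brownian motion, $e^B$ is a martingale under an equivalent measure, under which
$E\cK_k\le1$. Hence almost surely $\cK_k\le k^2$ for large $k$, and $B$ concedes
at most $0=\Gamma$. This proves (a).
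\end{proof}

\section{Discussions}
\label{sec:disc}

We have shown that the protocol of the game selects one probability law for
each variation exponent. Formula (\ref{eq:density}) indicates why this law is
not fractional Brownian motion. The density of a swing depends on its skeleton
only through the function $V$, that is, through the average numbers of rounds at
the various scales. A Market with exponent $p$ cannot hide the growth of these
numbers. By Theorem \ref{th:main}, any further structure which shows in the
frequency of a pattern costs him an additional exponential factor. For regular
paths this confirms the expectation in \cite{tkt2} that a failure of homogeneity
can be exploited.

Our forcing concerns frequencies, and through them the local law of the path.
Vovk's theorem \cite{vovk} for $H=1/2$ is finer, since it gives the upper
probability of every event which is invariant under time changes. We do not have
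an analogue of this for other $H$. Also, the strategy $\cP^*$ is obtained by a
covering argument and is not meant for practical use.

The class of strategies matters. We let Investor use all grids of mesh at least
$\eta$ at once, and this makes the problem invariant under translations and
changes of scale. We do not claim that $Z$ is the least exploitable process
against a single fixed grid, or under proportional transaction costs. It would
be interesting to know whether the least exploitable paths in those games
approach $Z$ at scales much larger than the mesh or the spread.

\appendix
\section{Correspondence between densities and prudent strategies}

Put $\lambda_+=1/(1-e^{-\eta})$ and $\lambda_-=1/(e^\eta-1)$. These are the risk
neutral rates, per unit of distance, at which an upward and a downward leg end.
They satisfy
\begin{equation}\label{eq:lambda}
\eta^{-1}-\tfrac12\le\lambda_\pm\le\eta^{-1}+1,\qquad
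\lambda_+\lambda_-=(2\sinh(\eta/2))^{-2}\ge\eta^{-2}e^{-\eta}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:hedge}]
Fix $N\ge1$ and a cube $Q\subset\mathbb R^{2N}$ of side $\delta$. Its $i$-th
side has the form $[u,u+\delta)$ for odd $i$ and $(u-\delta,u]$ for even $i$. We
define a simple strategy which stakes everything on
$(z_1,\dots,z_{2N})\in Q$. It starts at the confirmation of the first upward
leg. It closes its position and stops as soon as the event is seen to fail or to
have occurred.

On an upward leg, while the current maximum $y$ is less than $u$, Investor holds
$\cK/(e^y-e^{y-\eta})$ units until the level $y+d$ is reached, where
$d=\min(\delta,u-y)$. If the next leg is confirmed first, this happens at a
level of at least $y-\eta$, so his capital stays nonnegative. Otherwise it is
multiplied by $1+\lambda_+(e^d-1)$. On a downward leg the corresponding short
position gives the factor $1+\lambda_-(1-e^{-d})$. By (\ref{eq:lambda}) both
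factors are at least $\exp\{(\eta^{-1}-1)d\}$ if $\delta$ is small.

Once the maximum is in $[u,u+\delta)$, he takes the short position which would
exhaust his capital at the level $u+\delta$. If the next leg is confirmed before
that level is reached, his capital is multiplied by at least
$(1-e^{-\eta})/(1-e^{-\delta})$. On a downward leg the corresponding long
position gives at least $(e^\eta-1)/(e^\delta-1)$. For $\delta\le\eta$ the
product of these two factors is
$\sinh^2(\eta/2)/\sinh^2(\delta/2)\ge(\eta/\delta)^2$.

All trades take place at $\eta$-execution times. Suppose that the interior
levels of $z=z(X)$ lie in $Q$ and that $\delta\le1/(2N)$. On each of the legs
$2,\dots,2N$ the steps $d$ add up to at least $L_i-\eta-\delta$. The first and
last legs of $z$ have length at most $2a$. So all the steps add up to at least
$V(\eta;z)-5a$, and the final capital is at least
\[
|Q|^{-1}\eta^{2N}\exp\big\{(\eta^{-1}-1)(V(\eta;z)-5a)\big\}.
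\]

Write $f$ as a countable sum of multiples of indicators of Borel sets, and cover
each set by small cubes of almost the same total volume. This gives cubes $Q_j$
and weights $c_j$ with $\sum_jc_j\le2$ and $f\le\sum_jc_j1_{Q_j}/|Q_j|$ at every
point with $N\ge1$. Mix the corresponding strategies with the weights $c_j/2$,
and keep any remaining capital in cash.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:neutral}]
It suffices to treat a simple strategy. Consider a path built from the $Y_i$
with arbitrary lengths $L_i\ge\eta$. We claim that at every $\eta$-execution
time $t$ some leg first reaches a distance $y\ge\eta$ from its start.

By symmetry suppose that $X(s)\le X(t)-\eta$ and $X<X(t)$ on $[s,t)$. Let
$t\in(\sigma_{i-1},\sigma_i]$. If this leg were downward, then
$s>\sigma_{i-1}$, and the leg would retreat by $\eta$. So it is upward. If
$X(t)<z_{i-1}+\eta$, then $X(s)<z_{i-1}$, so that $s<\sigma_{i-2}$. This
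contradicts $z_{i-2}\ge z_{i-1}+\eta>X(t)$. Finally, an earlier visit of the leg
to the level $X(t)$ would precede $s$ and would again give a retreat by $\eta$.
This proves the claim.

Fix $L_1,\dots,L_{i-1}$. On the path whose $i$-th leg never ends, let
$\kappa(y)$, $M(y)$ and $S_y$ be the capital, the holding and the price when
that leg first reaches the distance $y\ge\eta$. By the claim $M$ is a step
function, $\kappa$ is continuous, and $\kappa'=\pm MS_y$ between trades, where
the sign is the direction of the leg. If the leg ends at $y$, there is no
further trade before the next confirmation. The capital at that confirmation is
therefore $\kappa(y)-\kappa'(y)/\lambda_\pm$, for all but countably many $y$.
For $b\ge\eta$ and $\lambda=\lambda_\pm$,
\[
\int_\eta^b\lambda e^{-\lambda(y-\eta)}
\Big(\kappa(y)-\frac{\kappa'(y)}\lambda\Big)dy
+e^{-\lambda(b-\eta)}\kappa(b)=\kappa(\eta).
\]

Now let the $L_i-\eta$ be independent exponential variables with the rates
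$\lambda_\pm$, and stop the path when it reaches $a$. On an upward leg we use
the identity with the $b$ which corresponds to the level $a$. On a downward leg
we let $b\to\infty$ and use $\kappa\ge0$. It follows that the stopped capital,
observed at the successive confirmations, is a nonnegative supermartingale
starting from $1$. By Fatou's lemma
\[
\int\cK(X_z)\,(\lambda_+\lambda_-)^N
\exp\Big\{-\sum_{i=1}^{2N+1}\lambda_\pm(L_i-\eta)\Big\}\,dz\le1 .
\]
The lemma now follows from (\ref{eq:V}) and (\ref{eq:lambda}).
\end{proof}

\end{document}
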